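# Random order does not reach 1 − 1/e: Online team formation with roles on an integer lattice

Claude

*Autonomous unpublished manuscript*

**Keywords:** DR-submodular function; Integer lattice; Team formation; Random order; Partition matroid

## Abstract

Candidates for a team arrive one at a time. Each brings a menu of roles and must immediately be given at most one of them. The benefit of the team is a monotone submodular function of all the assignments, so this is submodular maximization over a partition matroid whose parts arrive online. The ratio $1-1/e=0.63212\ldots$ is attainable offline, and also when the menus are independent and identically distributed. For uniformly random order, the greedy algorithm was known to fall short of this ratio, but other algorithms had not been excluded. We prove that no online algorithm is $0.6319$-competitive. The bound needs no complexity assumption. It holds even if the algorithm knows the benefit function and the distribution of the menus, and chooses the order of the interviews. It extends to a DR-submodular benefit minus a linear cost on the integer lattice, where each candidate's bounded workload may be divided among roles. The proof perturbs a coverage function by signed weights, so that the excess overlap of the assigned roles becomes a sum of squares which no online algorithm can keep small. The hard instances use large menus and a joint benefit function. They do not settle the special cases of one-role menus, coverage benefits, or welfare maximization with separate valuations.

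## 1. Introduction

An organization that builds a team usually meets its candidates in sequence and has to commit before it has seen them all. It decides whom to employ and also what each person will do. The value of these decisions depends on how much the members' work overlaps. Nikolakaki et al. (2021) modeled team selection as the maximization of a monotone submodular benefit minus a linear cost. Tan et al. (2026) studied this objective on the integer lattice with a knapsack constraint. Given the right threshold in advance, their first algorithm fixes each coordinate on arrival, with the stated guarantee
$$u(x)-v(x)\ \ge\ \tfrac{3-\sqrt5}{2}\,u(x^*)-v(x^*).$$
They name the allocation of roles as one of the main concerns in team formation, although their model has one coordinate per arriving element.

We give each candidate $i$ a menu $R_i$ of coordinates, one for each role that the candidate can fill, and a workload of $B$ units. The problem is
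$$
\begin{aligned}
\text{maximize}\quad & u(x)-v(x)\\
\text{s.t.}\quad & x(R_i)\le B\quad (i=1,\dots,n),\\
& \omega^{T}x\le K,
\end{aligned}\tag{1}
$$
where $x$ is a nonnegative integer vector supported on the menus, $u$ is monotone DR-submodular and $v$ is linear. The basic case has $B=1$, $v=0$ and a budget that does not bind. It is monotone submodular maximization over a partition matroid.

Offline, the basic case has a polynomial-time $(1-1/e)$-approximation (Calinescu et al., 2011), which is optimal with polynomially many value queries (Mirrokni et al., 2008). Sviridenko et al. (2017) and Feldman (2021) extended the guarantee to $(1-1/e)u(x^*)-v(x^*)$, up to an arbitrarily small error.

Online, the greedy algorithm is $1/2$-competitive in every order (Fisher et al., 1978). Kapralov et al. (2013) proved that no polynomial-time algorithm does better in adversarial order unless NP = RP. They also showed, for welfare maximization, that greedy attains $1-1/e$ under independent and identically distributed arrivals. The same argument applies to general menus: given the current set $S$, the best marginal value in the next menu has expectation at least $(\mathbb E[\mathrm{OPT}]-u(S))/n$.

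Uniformly random order lies between these two arrival models. Korula et al. (2018) first exceeded $1/2$ in random order, for welfare maximization. The work closest to ours is that of Buchbinder et al. (2020). They treated general partition matroids whose parts arrive in random order, and proved that the ratio of the greedy algorithm lies between $0.5096$ and $0.576$. Their upper bound concerns that algorithm only. More recently, Abdi et al. (2026) showed that $1-1/e$ is the optimal limiting ratio when single elements arrive in random order under a large cardinality constraint. Panigrahi and Zhang (2026) proved a bound below $1-1/e$ for budgeted allocation, using an adversarially ordered input.

These results leave open whether a better algorithm can recover the offline guarantee when menus arrive in random order. To our knowledge, no upper bound below $1-1/e$ that applies to all algorithms was known in this model. We answer the question in the negative. The contributions are as follows.

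1. **An unconditional bound below $1-1/e$.** In the basic case with a general monotone submodular benefit, no online algorithm is $0.6319$-competitive (Theorem 1). Random order is therefore strictly harder than independent and identically distributed arrivals. This holds with unlimited computation, a freely chosen order, and arbitrarily small individual contributions.
2. **Divisible workloads and costs.** For every $B\ge1$, no online algorithm for Problem (1) with general menus guarantees $0.6319\,u(x^*)-v(x^*)$ in expectation (Theorem 2). The offline guarantee for bounded curvature is also unattainable (Corollary 1).
3. **A construction that does not use the order.** Every two candidates share a hidden label, which all of their roles carry. Candidates interviewed before both of them cannot know it. We build a submodular function that charges the square of the fraction of the team that has the label wrong.

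The function that we perturb is the product form of the partition systems of Feige (1998). Liu et al. (2021) used related coverage functions for memory bounds in random-order streams. Hiding an optimum by symmetry, and adding a small concave term to restore submodularity after a perturbation, are ideas found in Mirrokni et al. (2008) and Vondrák (2013). The new ingredients are the shared labels, the signed weights in Eq. (2), and the identity in Lemma 5.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. For a finite set $E$, let $\chi_s$ be the unit vector of $s\in E$ and $\chi_S$ the characteristic vector of $S\subseteq E$. Put $x(S)=\sum_{s\in S}x(s)$. A function $u:\mathbb N^E\to\mathbb R$ is *monotone DR-submodular* if, for every $s$, the marginal value $u(x+\chi_s)-u(x)$ is nonnegative and nonincreasing in $x$.

For a set function $f$ and distinct $s,s'\notin S$, put $f(s\mid S)=f(S+s)-f(S)$ and
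$$\Delta_{s,s'}f(S)=f(S+s+s')-f(S+s)-f(S+s')+f(S).$$
The function $f$ is submodular if and only if all these second differences are nonpositive. A submodular function is monotone if and only if $f(s\mid E-s)\ge0$ for every $s$.

We prove the bounds in a model that is generous to the algorithm. The ground set $E$, the objective and the joint distribution of the disjoint menus $R_1,\dots,R_n\subseteq E$ are public. At each step, an *online algorithm* chooses a candidate $i$ who has not been interviewed, learns $R_i$, and irrevocably fixes $x$ on $R_i$. It may be randomized, and its time and memory are unlimited.

In the usual random-order model, the order is uniform and the algorithm has a value oracle on the union of the menus seen so far. Such an algorithm is a special case of ours, since the order can be drawn from its own coins. It is *$\alpha$-competitive* if its expected value is at least $\alpha$ times the optimum on every fixed instance.

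## 3. A submodular benefit function with signed weights

Fix integers $n,q\ge2$. A *plan* is a symmetric $n\times n$ matrix with entries in $[q]$, which we call labels. Let $\Sigma$ be the set of plans and let $E=[n]\times\Sigma$. The element $(i,\sigma)$ is the role of candidate $i$ under plan $\sigma$. For $S\subseteq E$, put $S_\sigma=\{i:(i,\sigma)\in S\}$.

For plans $\sigma,\tau$, let $G^{\sigma\tau}$ be their agreement matrix, and define vectors $\phi_i\in\mathbb R^n$ whose entries sum to zero:
$$G^{\sigma\tau}_{ab}=\mathbf 1[\sigma_{ab}=\tau_{ab}],\qquad \phi_i(a)=\mathbf 1[a=i]-\frac1n .$$
The matrix $G^{\sigma\tau}$ is symmetric and equals $G^{\tau\sigma}$.

Let $z=(z_\sigma)_{\sigma\in\Sigma}$ have independent coordinates, each uniform on $[n]$. We say that $(i,\sigma)$ *covers* $z$ if $z_\sigma=i$. With $\varepsilon=1/98$, give $z$ the weight
$$W(z)=1+\varepsilon\sum_{\{\sigma,\tau\}}\phi_{z_\sigma}^{T}G^{\sigma\tau}\phi_{z_\tau},\tag{2}$$
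where the sum is over unordered pairs of distinct plans. This weight may be negative. The weight left uncovered by $S$ is
$$r(S)=\mathbb E\big[W(z)\,\mathbf 1[\text{no element of }S\text{ covers }z]\big].$$

We first bound the average weight of a product set.

**Lemma 1:** Let $C_\sigma\subseteq[n]$ be nonempty for each plan $\sigma$, and let $\mathcal C$ be the event that $z_\sigma\in C_\sigma$ for all $\sigma$. Put $d_\sigma=1-|C_\sigma|/n$ and $\nu_\sigma=|C_\sigma|^{-1}\sum_{i\in C_\sigma}\phi_i$. Then
$$\mathbb E[W\mid\mathcal C]=1+\varepsilon\sum_{\{\sigma,\tau\}}\nu_\sigma^{T}G^{\sigma\tau}\nu_\tau\ \ge\ 1-2\varepsilon\sum_{\{\sigma,\tau\}}d_\sigma d_\tau.\tag{3}$$

**Proof:** Given $\mathcal C$, the coordinates of $z$ remain independent and $\phi_{z_\sigma}$ has mean $\nu_\sigma$. This proves the equality.

The entries of $\nu_\sigma$ sum to zero. They equal $-1/n$ outside $C_\sigma$ and are nonnegative on $C_\sigma$. Hence the positive part $\nu_\sigma^+$ and the negative part $\nu_\sigma^-$ both have total mass $d_\sigma$. Since the entries of $G=G^{\sigma\tau}$ lie in $[0,1]$,
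$$\nu_\sigma^TG\nu_\tau\ \ge\ -(\nu_\sigma^+)^TG\nu_\tau^--(\nu_\sigma^-)^TG\nu_\tau^+\ \ge\ -2d_\sigma d_\tau .\qquad\square$$

If $C_\sigma=[n]$, then $\nu_\sigma=0$. Lemma 1 and the definition of $r$ therefore give
$$r(\varnothing)=1,\qquad r(\{s\})=1-\frac1n,\qquad r(S)=0\ \text{ if }S_\sigma=[n]\text{ for some }\sigma.\tag{4}$$

Because of the negative weights, $1-r$ need not be submodular. We will show that it can fail only on large sets, and only slightly. Define
$$g(y)=\begin{cases}\dfrac{(y-8)(y+12)}{98}\,e^{-y},& y\ge8,\\[2mm] 0,& y<8,\end{cases}
\qquad\qquad \bar g(y)=\max_{y-2\le t\le y}g(t).$$

**Lemma 2:** Let $s,s'\notin S$ be distinct. For every $y$ with $|S|/n\le y\le(|S|+2)/n$,
$$\Delta_{s,s'}r(S)\ \ge\ -\frac{\bar g(y)}{n^2}.$$

**Proof:** Write $s=(i,\sigma)$ and $s'=(j,\tau)$. By inclusion and exclusion, $\Delta_{s,s'}r(S)=\mathbb E[W\mathbf 1_{\mathcal C}]$, where $\mathcal C$ is the event that both $s$ and $s'$ cover $z$ and no element of $S$ does. If $\sigma=\tau$, or if $S_\rho=[n]$ for some plan $\rho$, then $\mathcal C$ is empty and the claim holds.

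Otherwise $\mathcal C$ is a product event with $C_\sigma=\{i\}$, $C_\tau=\{j\}$ and $C_\rho=[n]\setminus S_\rho$ for all other $\rho$. Put
$$Y=\sum_{\rho\ne\sigma,\tau}\frac{|S_\rho|}{n}=\sum_{\rho\ne\sigma,\tau}d_\rho .$$
Then
$$\Pr[\mathcal C]=\frac1{n^2}\prod_{\rho\ne\sigma,\tau}(1-d_\rho)\le\frac{e^{-Y}}{n^2}.$$
Since $d_\sigma,d_\tau\le1$, the last sum in Eq. (3) is at most $1+2Y+Y^2/2$. Thus
$$\mathbb E[W\mid\mathcal C]\ \ge\ 1-\frac{Y^2+4Y+2}{98}=-\frac{(Y-8)(Y+12)}{98}.$$
The right side is nonnegative for $Y\le8$, so in all cases $\Delta_{s,s'}r(S)\ge-g(Y)/n^2$.

Finally, $|S_\sigma|$ and $|S_\tau|$ are at most $n-1$, because $s,s'\notin S$. Hence
$$0\le y-Y\le\frac{|S_\sigma|+|S_\tau|+2}{n}\le2,$$
which gives $g(Y)\le\bar g(y)$. $\square$

We remove this defect by adding a concave function of $|S|$. For $y\ge0$, put
$$\delta=\int_0^\infty\bar g(t)\,dt,\qquad h(y)=\int_0^\infty\min\{y,t\}\,\bar g(t)\,dt.$$
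Then $h$ is nondecreasing, $h''=-\bar g$, and $h(y)=\delta y$ for $0\le y\le8$. The benefit function is
$$f(S)=\frac{1-r(S)+h(|S|/n)}{1+\delta}.\tag{5}$$

**Lemma 3:** The function $f$ is monotone and submodular. It satisfies $f(\varnothing)=0$, $f(\{s\})=1/n$ for every $s$, and $f([n]\times\{\sigma\})=1$ for every plan $\sigma$. Moreover, $\delta<0.000131$.

**Proof:** By $h''=-\bar g$ and Lemma 2,
$$(1+\delta)\,\Delta_{s,s'}f(S)=-\Delta_{s,s'}r(S)-\int_0^{1/n}\!\!\int_0^{1/n}\bar g\Big(\frac{|S|}{n}+t+t'\Big)\,dt\,dt'\ \le\ 0.$$
So $f$ is submodular. There are at least two plans, so Eq. (4) gives $r(E-s)=r(E)=0$. As $h$ is nondecreasing, $f(s\mid E-s)\ge0$, and $f$ is monotone. The three stated values follow from Eqs. (4) and (5).

The function $g$ is log-concave on $(8,\infty)$, so it increases to a maximum at some point $t_0$ and then decreases. Consequently, $\bar g(y)$ equals $g(y)$ for $y\le t_0$, equals $g(t_0)$ on $[t_0,t_0+2]$, and equals $g(y-2)$ afterwards. This gives $\delta=\int g+2g(t_0)$.

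For $t\ge0$ we have $g(8+t)=e^{-8}(t^2+20t)e^{-t}/98$. Also,
$$\int_0^\infty(t^2+20t)e^{-t}\,dt=22,\qquad (t^2+20t)e^{-t}\le\frac4{e^2}+\frac{20}{e}<8.$$
Therefore $\delta<38e^{-8}/98<0.000131$. $\square$

## 4. Maximizing a submodular function with one role per candidate

Draw a hidden plan $\sigma^*$ uniformly from $\Sigma$. The menu of candidate $i$ consists of the roles whose plans agree with $\sigma^*$ in row $i$:
$$R_i=\{(i,\sigma):\ \sigma_{ia}=\sigma^*_{ia}\ \text{ for all }a\in[n]\}.\tag{6}$$
An interview with $i$ thus reveals exactly row $i$ of $\sigma^*$.

The set $S^*=[n]\times\{\sigma^*\}$ is feasible and has value $1$. It is optimal, since submodularity and Lemma 3 give $f(S)\le|S|/n$.

A *complete assignment* is a set $S=\{(i,\sigma^i):i\in[n]\}$ with $(i,\sigma^i)\in R_i$ for each $i$. Given the order of the interviews, call it *blind* if
$$\sigma^i_{ab}\ne\sigma^*_{ab}\quad\text{whenever $a$ and $b$, possibly equal, are both interviewed after $i$.}$$
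In other words, the algorithm never guessed a label that it had not yet seen.

**Lemma 4:** If an online algorithm always produces a complete assignment, then that assignment is blind with probability at least $1-n^3/q$.

**Proof:** Fix the coins of the algorithm, and condition on its history up to and including the choice of some $\sigma^i$. This history fixes the rows of the candidates interviewed so far and imposes no other condition on $\sigma^*$. Hence every entry $\sigma^*_{ab}$ with $a,b$ not yet interviewed is still uniform on $[q]$. There are at most $n^2$ such entries, so $\sigma^i$ matches one of them with probability at most $n^2/q$. Sum over the $n$ steps. $\square$

The next lemma is the only place where the sharing of labels is used in bounding the algorithm's value.

**Lemma 5:** For a complete assignment, let $m_{ab}$ be the fraction of candidates $i$ with $\sigma^i_{ab}\ne\sigma^*_{ab}$. Then
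$$2\sum_{i<j}\phi_i^TG^{\sigma^i\sigma^j}\phi_j\ \ge\ \sum_{a,b\in[n]}m_{ab}^2 .$$

**Proof:** The matrix $G^{\sigma\sigma}$ consists of ones, so $\phi_i^TG^{\sigma^i\sigma^i}\phi_i=0$. The left side therefore equals the sum over all ordered pairs $(i,j)$, including $i=j$.

For $a,b\in[n]$ and $\ell\in[q]$, let $I_{ab}^\ell=\{i:\sigma^i_{ab}=\ell\}$. Expanding the matrix product and grouping the candidates by label gives
$$
\begin{aligned}
\sum_{i,j}\phi_i^TG^{\sigma^i\sigma^j}\phi_j
&=\sum_{a,b}\sum_{\ell}\Big(\sum_{i\in I_{ab}^\ell}\phi_i(a)\Big)\Big(\sum_{j\in I_{ab}^\ell}\phi_j(b)\Big)\\
&=\sum_{a,b}\sum_\ell\Big(\mathbf 1[\sigma^a_{ab}=\ell]-\frac{|I_{ab}^\ell|}{n}\Big)\Big(\mathbf 1[\sigma^b_{ab}=\ell]-\frac{|I_{ab}^\ell|}{n}\Big).
\end{aligned}
$$
By Eq. (6) and the symmetry of plans, $\sigma^a_{ab}=\sigma^*_{ab}=\sigma^b_{ab}$. The two factors in each term are therefore equal, and every term is a square. The term with $\ell=\sigma^*_{ab}$ is $m_{ab}^2$. $\square$

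**Lemma 6:** Every blind complete assignment $S$ uses $n$ distinct plans and satisfies
$$r(S)\ \ge\ \Big(1-\frac1n\Big)^n\Big(1+\frac{\varepsilon}{12}\Big).$$
If $n\ge10^4$, then $f(S)<0.631894$.

**Proof:** If $i$ is interviewed before $j$, then $\sigma^i_{jj}\ne\sigma^*_{jj}=\sigma^j_{jj}$. So the plans are distinct.

Apply the equality in Lemma 1 with $C_{\sigma^i}=[n]\setminus\{i\}$ and with $C_\rho=[n]$ for all unused plans. Since $\sum_j\phi_j=0$, we have $\nu_{\sigma^i}=-\phi_i/(n-1)$. Thus
$$r(S)=\Big(1-\frac1n\Big)^n\Big(1+\frac{\varepsilon}{(n-1)^2}\sum_{i<j}\phi_i^TG^{\sigma^i\sigma^j}\phi_j\Big).\tag{7}$$

If exactly $p$ candidates are interviewed before both $a$ and $b$, then blindness gives $m_{ab}\ge p/n$. For $0\le p\le n-1$, the number of such ordered pairs $(a,b)$ is
$$(n-p)^2-(n-p-1)^2=2n-2p-1.$$
Hence, whatever the order,
$$\sum_{a,b}m_{ab}^2\ \ge\ \frac1{n^2}\sum_{p=0}^{n-1}p^2(2n-2p-1)=\frac{(n-1)(n^2-n+1)}{6n}\ \ge\ \frac{(n-1)^2}{6}.$$
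Together with Lemma 5 and Eq. (7), this proves the bound on $r(S)$.

Since $|S|=n$, Eq. (5) gives $1-f(S)=r(S)/(1+\delta)$. We have $(1-1/n)^{n-1}\ge1/e$ and $\varepsilon/12=1/1176$. For $n\ge10^4$, it follows that
$$1-f(S)\ \ge\ \frac1e\cdot\frac{(1-10^{-4})(1+1/1176)}{1.000131}\ >\ \frac{1.000618}{e}\ >\ 0.368106.\qquad\square$$

**Theorem 1:** Let $n\ge10^4$ and $q\ge10^6n^3$. Take the monotone submodular function $f$ of Eq. (5) and the menus of Eq. (6). For every hidden plan, the optimum is $1$ and each single role has value $1/n$. Every online algorithm that assigns at most one role per candidate returns a set $S$ with
$$\mathbb E[f(S)]\ <\ 0.6319\ <\ 1-\frac1e .$$
In particular, no algorithm is $0.6319$-competitive for monotone submodular maximization over a partition matroid whose parts arrive in uniformly random order.

**Proof:** Whenever the algorithm gives a candidate no role, assign the lexicographically first role in that candidate's menu. The modified algorithm is online, and by monotonicity its value is at least as large.

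By Lemma 4, its assignment is blind except with probability at most $10^{-6}$. Its value never exceeds $1$, so Lemma 6 gives
$$\mathbb E[f(S)]<0.631894+10^{-6}<0.6319.$$

This expectation is an average over $\sigma^*$. For any random-order algorithm there is therefore a fixed hidden plan for which the expected value, over the order and the coins, is below $0.6319$. The restriction of $f$ to the menus of that plan is the required instance. $\square$

The menus need not grow with the number of candidates. Fix $n=10^4$ and $q=10^{18}$, take any number of disjoint copies with independent hidden plans, and add their benefits. Theorem 1 applies to each copy, because the other copies can be treated as part of the algorithm's coins.

The bound also persists for benefits that are nearly linear. The *curvature* of a monotone submodular function $F$ with $F(\varnothing)=0$ and positive singleton values is $1-\min_sF(s\mid E-s)/F(\{s\})$. For curvature at most $\kappa$, Sviridenko et al. (2017) obtained offline ratios arbitrarily close to $1-\kappa/e$ under a matroid constraint.

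**Corollary 1:** For every $\kappa\in(0,1]$, no algorithm in the setting of Theorem 1 is $(1-0.3681\kappa)$-competitive on monotone submodular functions of curvature at most $\kappa$. This ratio is smaller than $1-\kappa/e$.

**Proof:** Take $F(S)=\kappa f(S)+(1-\kappa)|S|/n$. Its singleton values are $1/n$ and its marginal values are at least $(1-\kappa)/n$, so its curvature is at most $\kappa$. The optimum is $1$. By Theorem 1, the expected online value is less than $0.6319\kappa+1-\kappa$. $\square$

## 5. Maximizing a DR-submodular benefit minus a linear cost

On the integer lattice, an algorithm can hedge by spreading a workload over many roles. It can also save cost by leaving part of a workload unused. We show that neither possibility recovers the offline guarantee.

Fix $B\ge1$ and $0\le c\le1/3$. For $x\in\mathbb N^E$, let $Q(x)$ be the random set that contains each $s$ independently with probability $\min\{x(s)/B,1\}$. Define
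$$u(x)=\mathbb E[f(Q(x))],\qquad v(x)=\frac{c\,x(E)}{nB},\qquad \omega\equiv1,\qquad K=nB.\tag{8}$$

**Lemma 7:** The function $u$ is monotone DR-submodular and $u(0)=0$. Let $x$ be feasible for Problem (1). Form a set $T$ by drawing at most one role from each menu, independently across menus, where $s$ is drawn with probability $x(s)/B$. Then
$$u(x)-v(x)\ \le\ \mathbb E\Big[f(T)-\frac{c|T|}{n}\Big].$$

**Proof:** Clearly $u(0)=0$. For every $x\in\mathbb N^E$,
$$u(x+\chi_s)-u(x)=\frac{\mathbf 1[x(s)<B]}{B}\,\mathbb E\big[f(s\mid Q(x)-s)\big].$$
If $x\le x'$, the random sets can be coupled so that $Q(x)\subseteq Q(x')$. By Lemma 3, the marginal value is thus nonnegative and nonincreasing in $x$.

Now let $x$ be feasible. For any fixed set $A$ disjoint from $R_i$, submodularity gives
$$\mathbb E\big[f\big(A\cup(Q(x)\cap R_i)\big)\big]\le f(A)+\sum_{s\in R_i}\frac{x(s)}{B}f(s\mid A)=\mathbb E\big[f\big(A\cup(T\cap R_i)\big)\big].$$
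Replacing $Q(x)\cap R_i$ by $T\cap R_i$ for one menu at a time yields $u(x)\le\mathbb E[f(T)]$. Finally, $\mathbb E|T|=x(E)/B$. $\square$

**Lemma 8:** If $S$ is a blind complete assignment and $T\subseteq S$, then $f(T)-c|T|/n\le f(S)-c$.

**Proof:** It suffices to show that $f(s\mid A)\ge1/(3n)$ whenever $A\subsetneq S$ and $s\in S\setminus A$.

We have $r(A)-r(A+s)=\mathbb E[W\mathbf 1_{\mathcal C}]$, where $\mathcal C$ is the event that $s$ covers $z$ and no element of $A$ does. The plans in $S$ are distinct by Lemma 6, and $|A|\le n-1$. Hence
$$\Pr[\mathcal C]=\frac1n\Big(1-\frac1n\Big)^{|A|}\ge\frac1{en}.$$
With $Y=|A|/n\le1$, the last sum in Eq. (3) is at most $Y+Y^2/2\le3/2$. So $\mathbb E[W\mid\mathcal C]\ge95/98$. Since $h$ is nondecreasing,
$$f(s\mid A)\ \ge\ \frac{95}{98\,e\,(1+\delta)\,n}\ >\ \frac1{3n}.\qquad\square$$

**Theorem 2:** Let $n\ge10^4$, $q\ge10^6n^3$, $B\ge1$ and $0\le c\le1/3$. Consider Problem (1) with the menus of Eq. (6) and the data of Eq. (8). The vector $x^*=B\chi_{S^*}$ is optimal, with $u(x^*)=1$ and $v(x^*)=c$. The output $x$ of every online algorithm satisfies
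$$\mathbb E[u(x)-v(x)]\ <\ 0.6319\,u(x^*)-v(x^*).$$

**Proof:** The values of $x^*$ follow from Lemma 3. Every set $T$ with $|T|\le n$ satisfies
$$f(T)-\frac{c|T|}{n}\le\frac{(1-c)|T|}{n}\le1-c,\tag{9}$$
so $x^*$ is optimal by Lemma 7.

Run the given algorithm. After it fixes $x$ on $R_i$, draw a role from $R_i$ as in Lemma 7, using fresh coins that the given algorithm does not see. Let $T$ be the set of drawn roles. Whenever no role is drawn, take the lexicographically first role of the menu. This produces, online, a complete assignment $S\supseteq T$.

By Lemma 4, $S$ is blind except with probability at most $10^{-6}$. If it is blind, Lemmas 6 and 8 give $f(T)-c|T|/n<0.631894-c$. Otherwise we use Eq. (9).

Conditionally on $\sigma^*$ and the entire run of the given algorithm, $T$ has the distribution described in Lemma 7. Therefore
$$\mathbb E[u(x)-v(x)]\le\mathbb E\Big[f(T)-\frac{c|T|}{n}\Big]<0.631895-c.\qquad\square$$

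The case $c=0$ shows that a larger coefficient on the cost does not help. For every $\beta$, the guarantee $0.6319\,u(x^*)-\beta\,v(x^*)$ is unattainable.

## 6. Conclusions

For general monotone submodular benefits, assigning roles irrevocably in random order is strictly harder than assigning them offline or under independent and identically distributed arrivals. With the guarantee of Buchbinder et al. (2020), Theorem 1 places the optimal random-order ratio for partition matroids between $0.5096$ and $0.6319$. The upper bound is caused by missing information, so neither more computation nor a free choice of order removes it. It persists with linear costs and with arbitrarily fine division of each workload.

## 7. Research limitations and future work

The optimal ratio is not determined here. The gap that we prove is about $2\times10^{-4}$, mainly because the perturbation must be small enough to keep the function submodular on sets much larger than any feasible team.

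The construction also relies on large menus, a workload limit for each candidate, and interactions among all roles through one function with signed weights. It therefore gives no bound for the one-coordinate menus of Tan et al. (2026), for coverage benefits, or for welfare maximization with a separate valuation for each agent. Theorems 1 and 2 show that a proof of the ratio $1-1/e$ in any of these cases must use its additional structure.
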